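# Self-Consistent Initial Distributions of Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal policy of a Constrained Markov Decision Process (CMDP) depends on the initial distribution, and executing a policy moves the state distribution. A policy can therefore lose its optimality simply by being run. In this work, we ask whether re-solving can ever stop. We show that a CMDP that is feasible from every state has a policy that is optimal for one of its own stationary distributions. Finding such a policy takes polynomial time with one constraint and is PPAD-complete with two. Moreover, repeated re-solving can be chaotic with a single constraint, and for one fixed CMDP it is undecidable whether it stops from a given initial distribution. The negative results hold for every rational discount factor in $(0,1)$, even when every policy contracts total variation distance by one half per step.

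## I. Introduction

CMDPs model planning tasks in which a reward is maximized while other expected quantities, such as energy use or time spent in an unsafe region, are kept within limits [2]. An unconstrained MDP has one policy that is optimal from every start. A CMDP generally does not.

Tercan and Ozay [1] bound the change in the optimal value when the initial distribution moves. They use these bounds to certify that a policy still has small regret, and hence to decide when a new solve is needed. In their analysis the change comes from outside. However, the policy is itself a source of change: the distribution in which a fleet of robots ends one shift is the initial distribution of the next. Is there a policy that stays optimal under the distributions it creates, and does repeated re-solving find one? To our knowledge, these questions have not been studied for CMDPs.

It is known that the continuation of an optimal constrained plan need not be optimal [3]. Existing approaches change the specification, by updating the thresholds along the way [4] or by constraining every subprocess [5]. We keep the thresholds fixed and vary only the distribution. The closest existence results come from growth theory, where capital stocks that are invariant under optimization are obtained by fixed-point and complementarity methods [6], [7]. Our existence proof follows that idea.

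Related fixed points arise in performative reinforcement learning [8], and they are PPAD-hard to compute in performative prediction [9] and stationary mean-field games [10]. In those models, the environment reacts through a map that is part of the input. In a CMDP, the transitions and rewards are fixed, and the feedback passes only through the constraints. On the dynamical side, optimal growth can be chaotic under heavy discounting [11], planar piecewise-affine maps can simulate Turing machines [12], and global stability of linear model predictive control is undecidable [13]. These results do not cover a system with one scalar constraint in which every fixed policy is a strict contraction.

In this paper, we answer both questions. We prove existence (Theorem 2) and determine the complexity for each number of constraints (Theorems 3 and 4). We then show that re-solving with one constraint can simulate any two-counter machine (Theorem 5), and give a condition under which it converges.

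## II. Preliminaries

This section fixes notation, which mostly follows [1].

### A. Constrained Markov Decision Process (CMDP)

A CMDP has a set $\mathcal S$ of $n$ states, finite action sets that may depend on the state, transition probabilities $\mathcal P(s'|s,a)$, a reward $r$, utilities $c=(c_1,\dots,c_K)$, thresholds $\tau\in\mathbb R^K$, and a discount factor $\gamma\in(0,1)$. Policies are stationary and randomized, which loses no optimality [2]. Let $V_f^\pi(\beta)$ be the expected discounted sum of $f$ under $\pi$ from the initial distribution $\beta$. The optimal value is
$$V^*(\beta)=\max_\pi\{V_r^\pi(\beta): V_{c_i}^\pi(\beta)\ge\tau_i,\ i\in[K]\}.$$
Replacing $c$ by $c-(1-\gamma)\tau$, we take $\tau=0$. As in [1], $\pi$ has *$(0,\epsilon)$-regret* at $\beta$ if it is feasible there and $V^*(\beta)-V_r^\pi(\beta)\le\epsilon$. We write $T_\pi\beta$ for the state distribution after one step of $\pi$ from $\beta$.

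**Definition 1.** A pair $(\beta,\pi)$ is *self-consistent* if $T_\pi\beta=\beta$ and $\pi$ has $(0,0)$-regret at $\beta$.

**Assumption 1.** The CMDP is feasible for every initial distribution.

The feasible initial distributions form a convex set, so Assumption 1 can be checked at the $n$ point masses. In complexity statements, all data are rational and written in binary.

### B. Linear Program (LP) Formulation

Write $\mathcal PW(s,a)=\sum_{s'}\mathcal P(s'|s,a)W(s')$. Let $C$ have rows $c_i^\top$, and define $\Psi$ by $(\Psi^\top W)(s,a)=W(s)-\gamma\mathcal PW(s,a)$. The LP over occupation measures and its dual are [2]
$$\max_{\rho\ge0}\ r^\top\rho\quad\text{s.t.}\quad C\rho\ge0,\ \ \Psi\rho=\beta,\tag{P}$$
$$\min_{W\in\mathbb R^n,\ \lambda\ge0}\ \beta^\top W\quad\text{s.t.}\quad\Psi^\top W\ge r+C^\top\lambda.\tag{D}$$

Let $W_\lambda$ be the optimal value vector of the unconstrained MDP with reward $r+\lambda^\top c$. It is the least $W$ that is feasible in (D) together with $\lambda$. A state-action pair is *$\lambda$-greedy* if its inequality in (D) is tight at $W_\lambda$. A measure is $\lambda$-greedy if it is supported on such pairs. Every $\rho\ge0$ with $\Psi\rho=\beta$ satisfies
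$$r^\top\rho+\lambda^\top C\rho\le\beta^\top W_\lambda,\tag{1}$$
with equality exactly when $\rho$ is $\lambda$-greedy. For feasible $\beta$, strong duality gives
$$V^*(\beta)=\min_{\lambda\ge0}\beta^\top W_\lambda.\tag{2}$$

The feasible set of (D) does not depend on $\beta$, which is the observation behind the duality bound of [1]. This set contains no line, so the minimum is attained at a vertex. Fix a positive integer $M$ exceeding every coordinate of every vertex. Then (2) always has a minimizer in $[0,M)^K$. By Cramer's rule, such an $M$ can be computed in polynomial time.

### C. Piecewise-Linear Circuits

A *circuit* computes a function of real inputs using rational constants, addition, maximum, and multiplication by rational constants. We use the following result on PPAD, the class for which finding a Nash equilibrium of a two-player game is complete.

**Theorem 1** (from [14] and [15, Theorem 14]). *Finding an exact fixed point of a map $F:[0,1]^k\to[0,1]^k$ given by a circuit is in PPAD. It is PPAD-hard already for $k=2$.*

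## III. Obtaining Self-Consistent Pairs

In this section, we study the following problem.

**Problem 1.** Given a CMDP satisfying Assumption 1, find a self-consistent pair.

Suppose that a policy keeps $(0,0)$-regret along its own trajectory and that the trajectory converges. Since $V^*$ is a minimum of finitely many linear functions, the policy and the limit form a self-consistent pair. For an aperiodic chain, a policy that never needs re-solving therefore solves Problem 1.

### A. Existence

Let $\mathcal I$ be the polytope of distributions $\mu$ on state-action pairs satisfying
$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)\mathcal P(s'|s,a)\qquad\forall s'.$$
We identify $(\beta,\pi)$ with $\mu(s,a)=\beta(s)\pi(a|s)$. Then $T_\pi\beta=\beta$ exactly when $\mu\in\mathcal I$, and in that case the occupation measure is $\rho=\mu/(1-\gamma)$.

**Proposition 1.** *A measure $\mu\in\mathcal I$ with state marginal $\beta$ is self-consistent if and only if, for some $\lambda\ge0$,*
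$$\mu\text{ is }\lambda\text{-greedy},\qquad C\mu\ge0,\qquad\lambda^\top C\mu=0.\tag{3}$$
*In that case, (3) holds for every minimizer of (2).*

*Proof.* Under (3), $\rho$ is feasible and $r^\top\rho=\beta^\top W_\lambda\ge V^*(\beta)$. Conversely, if $\rho$ is optimal and $\lambda$ minimizes (2), then
$$r^\top\rho\le r^\top\rho+\lambda^\top C\rho\le\beta^\top W_\lambda=r^\top\rho.$$
Both inequalities are thus equalities, which gives (3). ∎

The next result allows us to cap the multipliers without assuming strict feasibility.

**Proposition 2.** *Let Assumption 1 hold, let $\lambda\in[0,M]^K$, and let $\mu\in\mathcal I$ be $\lambda$-greedy. Suppose that $\lambda_i=0$ whenever $(C\mu)_i>0$, and $\lambda_i=M$ whenever $(C\mu)_i<0$. Then (3) holds.*

*Proof.* Let $\bar\lambda\in[0,M)^K$ minimize (2) at the marginal $\beta$ of $\mu$. By (1),
$$r^\top\rho+\bar\lambda^\top C\rho\le\beta^\top W_{\bar\lambda}\le\beta^\top W_\lambda=r^\top\rho+\lambda^\top C\rho.$$
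Hence $\sum_i(\bar\lambda_i-\lambda_i)(C\mu)_i\le0$. Every term is nonnegative, and a term with $(C\mu)_i<0$ would be positive. Thus $C\mu\ge0$, and $\lambda^\top C\mu=0$ follows from the first hypothesis on $\lambda$. ∎

**Theorem 2.** *Every CMDP satisfying Assumption 1 has a self-consistent pair. Moreover, Problem 1 is in PPAD.*

*Proof.* For a vector $y$ with sorted entries $y_{(1)}\ge y_{(2)}\ge\cdots$ and a mass $\nu\ge0$, define
$$\Pi_\nu(y)_a=\max(y_a-\vartheta,0),\qquad\vartheta=\max_k\frac{y_{(1)}+\dots+y_{(k)}-\nu}{k}.$$
This is the usual projection onto the nonnegative vectors with sum $\nu$. Using a sorting network, it is computed by a circuit of polynomial size in the inputs $(\nu,y)$.

Let $R=(1+\max|r|+M\max\|c\|_1)/(1-\gamma)$. Given a state-action distribution $\mu$, a vector $W\in[-R,R]^n$, and $\lambda\in[0,M]^K$, put
$$Q=r+\lambda^\top c+\gamma\mathcal PW,\qquad\nu(s')=\sum_{s,a}\mu(s,a)\mathcal P(s'|s,a).$$
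Map $(\mu,W,\lambda)$ to
$$\begin{aligned}\mu'(s,\cdot)&=\Pi_{\nu(s)}\big(\mu(s,\cdot)+Q(s,\cdot)\big),\\ W'(s)&=\max_aQ(s,a),\\ \lambda_i'&=\min\big(M,\max(0,\lambda_i-(C\mu)_i)\big).\end{aligned}$$
This is a continuous self-map of a compact convex set, so it has a fixed point.

At a fixed point, the second line gives $W=W_\lambda$. The first line gives $\sum_a\mu(s,a)=\nu(s)$, so $\mu\in\mathcal I$. It also gives $Q(s,a)\le\vartheta$ for the value of $\vartheta$ at $s$, with equality when $\mu(s,a)>0$. Hence $\mu$ is $\lambda$-greedy. The third line gives the remaining hypotheses of Proposition 2, so $\mu$ is self-consistent.

Finally, extend the map to a box by first applying $\Pi_1$ to $\mu$. This adds no fixed points. After rescaling the box to a unit cube, Theorem 1 gives membership in PPAD. ∎

One pair can also serve all large discount factors at once, in analogy with Blackwell optimality. Keep $(\mathcal P,r,c)$ fixed, and consider the average-reward LP
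$$\max\{r^\top\mu:\mu\in\mathcal I,\ C\mu\ge0\}.\tag{4}$$

**Corollary 1.** *Suppose that every policy has a single recurrent class and that $C\mu>0$ for some $\mu\in\mathcal I$. Then some solution of (4) is self-consistent for all $\gamma$ sufficiently close to $1$.*

*Proof.* If $\pi'$ has invariant measure $\mu'$, then $(1-\gamma)V_f^{\pi'}(\beta)\to f^\top\mu'$ as $\gamma\to1$, uniformly in $\beta$. Hence Assumption 1 holds for $\gamma$ near $1$. For fixed $\lambda$, the solutions of (3) form a face of the feasible polytope of (4). By Theorem 2, some vertex of this polytope is therefore self-consistent.

The polytope does not depend on $\gamma$. For each vertex, the set of $\gamma$ for which it is self-consistent is semialgebraic, and so is a finite union of intervals. Thus one vertex $\mu$ works on an interval $(\gamma_0,1)$. Any $\mu'\in\mathcal I$ with $C\mu'>0$ gives a feasible competitor for $\gamma$ near $1$, so $r^\top\mu\ge r^\top\mu'$. Such $\mu'$ are dense in the polytope. ∎

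### B. One Constraint

For a fixed initial distribution, the utility of a greedy policy is monotone in $\lambda$. This fails for invariant measures, but bisection needs only a change of sign.

**Theorem 3.** *For $K=1$, Problem 1 can be solved exactly in polynomial time.*

*Proof.* For rational $\lambda$, we compute $W_\lambda$ and then a $\lambda$-greedy $\mu_\lambda\in\mathcal I$ by linear programming. Such a measure exists because a greedy policy has a stationary distribution. If $C\mu_0\ge0$, then $\mu_0$ satisfies (3). Otherwise, note that $C\mu_M\ge0$, since $C\mu_M<0$ would contradict Proposition 2. Bisect $[0,M]$, maintaining $\lambda^-<\lambda^+$ with
$$C\mu_{\lambda^-}<0\le C\mu_{\lambda^+}.$$

The value of a deterministic policy $\sigma$ under $r+\lambda c$ is affine in $\lambda$, with coefficients of polynomial bit length. Substituting it in (D) shows that the $\lambda\in[0,M]$ for which $\sigma$ is optimal from all states form a closed interval $J_\sigma$. All endpoints of these intervals have denominators at most some $N$, where Cramer's rule gives an explicit $N$ of polynomial bit length. A pair is $\lambda$-greedy exactly when it is used by some $\sigma$ with $\lambda\in J_\sigma$.

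After polynomially many steps, $\lambda^+-\lambda^-<N^{-2}$. Then $[\lambda^-,\lambda^+]$ contains at most one number that is an endpoint. Call it $\lambda^*$, and take $\lambda^*=\lambda^-$ if there is none. Every $J_\sigma$ containing $\lambda^-$ or $\lambda^+$ also contains $\lambda^*$. Hence $\mu_{\lambda^-}$ and $\mu_{\lambda^+}$ are both $\lambda^*$-greedy. Their convex combination with $C\mu=0$ satisfies (3), and we output it. ∎

### C. Two Constraints

Our constructions use two devices. First, a CMDP *has restarts* if $\mathcal P=\frac12\tilde{\mathcal P}+\frac12\upsilon$, where $\tilde{\mathcal P}$ is a transition function and $\upsilon$ is the uniform distribution. Every $T_\pi$ then contracts total variation distance by one half. With $w=1/(2n)$,
$$(T_\pi\beta)(s')=w+\tfrac12\sum_{s,a}\beta(s)\pi(a|s)\tilde{\mathcal P}(s'|s,a).\tag{5}$$
The restart adds the same constant to all action values. Thus the $\lambda$-greedy pairs are those of the MDP with transitions $\tilde{\mathcal P}$ and discount factor $\kappa=\gamma/2$.

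Second, adding a *purchase option at price $\chi$* replaces each action $a$ by the actions $(a,q)$ with $q\in\{0,1\}^K$. These have the same transitions as $a$, utility $c+Uq$, and reward $r-\chi U\|q\|_1$, where $U=1+\max_{i,s,a}|c_i(s,a)|$. Always purchasing satisfies every constraint strictly, so Assumption 1 holds.

We now show that the long-run utilities can follow any sign pattern that a circuit computes.

**Proposition 3.** *Fix a rational $\gamma\in(0,1)$. Given a circuit $h:\mathbb R^K\to\mathbb R^K$, one can build in polynomial time a CMDP with restarts, $K$ constraints, and at most two actions per state, such that for every $\lambda\ge0$:*

1. *if $\mu\in\mathcal I$ is $\lambda$-greedy and $h_i(\lambda)\ne0$, then $(C\mu)_i$ has the sign of $h_i(\lambda)$;*
2. *some $\lambda$-greedy $\mu\in\mathcal I$ has $(C\mu)_i=0$ for all $i$ with $h_i(\lambda)=0$.*

The construction uses two kinds of delayed payment. The first cancels in the long run but not after discounting, so it makes $\lambda$ visible to the planner without affecting $C\mu$. The second cancels after discounting but not in the long run, so it sets $C\mu$ without affecting any decision.

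*Proof.* Write the circuit as gates $v_1,\dots,v_L$, with $v_i=\lambda_i$ for $i\le K$ and $v_{K+1}=1$. Each later gate $v_j$ is either $\zeta v_k+\zeta'v_l$ or $\max(v_k,0)$, with $k,l<j$. Let $Z\ge1$ be an integer bounding all sums $|\zeta|+|\zeta'|$. Put $\theta_j=1$ for $j\le K+1$ and $\theta_j=(\kappa/Z)^j$ otherwise. For $j>K+1$ and $k<j$, we then have
$$p_{jk}:=\frac{\theta_j}{\kappa\theta_k}\le\frac1Z.$$

We specify $\tilde{\mathcal P}$. Unassigned probability goes to an absorbing state $z$, and unspecified rewards and utilities are zero. Let $\tilde W$ be the optimal value for $\tilde{\mathcal P}$, discount factor $\kappa$, and reward $r+\lambda^\top c$. Following the standard representation of a circuit as a difference of convex functions, we give each gate two states $j^\pm$ with
$$\tilde W(j^+)-\tilde W(j^-)=\theta_jv_j(\lambda).\tag{6}$$

- *Input $i$.* State $i^+$ has $c_i=1/(1-\gamma)$ and moves to a new state $i'$ with $c_i=-2/(1-\gamma)$. Hence $\tilde W(i^+)=\lambda_i(1-2\kappa)/(1-\gamma)=\lambda_i$.
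- *Constant.* State $(K+1)^+$ has reward $1$.
- *Linear gate.* State $j^\pm$ moves to $k^{\pm\operatorname{sgn}\zeta}$ with probability $|\zeta|p_{jk}$, and to $l^{\pm\operatorname{sgn}\zeta'}$ with probability $|\zeta'|p_{jl}$.
- *Maximum gate.* State $j^+$ has two actions, which move with probability $p_{jk}$ to $k^+$ and to $k^-$, respectively. State $j^-$ moves to $k^-$ with probability $p_{jk}$.

Since $\kappa p_{jk}\theta_k=\theta_j$, Equation (6) follows by induction.

For each output $h_i=v_j$, add states $d_i$ and $d_i'$, with $c_i=4$ at $d_i'$. State $d_i$ has two actions. Action $+$ has $c_i=-\gamma$ and moves to $j^+$ or $d_i'$ with probability $\frac12$ each. Action $-$ moves to $j^-$ with probability $\frac12$. The advantage of $+$ over $-$ is
$$-\gamma\lambda_i+\tfrac\kappa2\cdot4\lambda_i+\tfrac\kappa2\theta_jh_i(\lambda)=\tfrac\kappa2\theta_jh_i(\lambda).\tag{7}$$

Let $\mu\in\mathcal I$ and $u_i=\pi(+|d_i)$. Equation (5) gives
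$$\beta(d_i)=w,\qquad\beta(d_i')=w+\tfrac14wu_i,\qquad\beta(i')=w+\tfrac12\beta(i^+).$$
Therefore
$$(C\mu)_i=\frac{\beta(i^+)-2\beta(i')}{1-\gamma}-\gamma wu_i+4\beta(d_i')=(1-\gamma)wu_i+4w-\frac{2w}{1-\gamma}.$$
Adding a constant to $c_i$ at all pairs does not change which pairs are greedy. We choose it so that $(C\mu)_i=(1-\gamma)w(u_i-\frac12)$. By (7), greediness forces $u_i=1$ if $h_i(\lambda)>0$ and $u_i=0$ if $h_i(\lambda)<0$. It allows $u_i=\frac12$ if $h_i(\lambda)=0$. Both claims follow. ∎

**Theorem 4.** *For every $K\ge2$ and every rational $\gamma\in(0,1)$, Problem 1 is PPAD-complete. This holds even for CMDPs that have restarts, at most eight actions per state, and a policy that is strictly feasible from every state.*

*Proof.* Membership is Theorem 2. For hardness, it suffices to treat $K=2$, since we can add constraints with $c_i\equiv1$.

Let $F:[0,1]^2\to[0,1]^2$ be a circuit. Put $h(\lambda)=\lambda-F(\hat\lambda)$, where $\hat\lambda$ is $\lambda$ clipped to $[0,1]^2$. Apply Proposition 3 and add a purchase option at price $2$. This adds $U\sum_iq_i(\lambda_i-2)$ to $r+\lambda^\top c$, independently of $(s,a)$. Hence $(a,q)$ is greedy only if $a$ was greedy before and $q_i=0$ whenever $\lambda_i<2$.

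Given a self-consistent pair, solve (D) to obtain $\lambda$ satisfying (3). If $h_i(\lambda)<0$, then $\lambda_i<1$. Utility $i$ is then never purchased, so $(C\mu)_i<0$, contradicting (3). If $h_i(\lambda)>0$, then $\lambda_i>0$. Purchases only add utility, so $(C\mu)_i>0$, again contradicting (3). Thus $\lambda=F(\hat\lambda)\in[0,1]^2$, and $\lambda$ is a fixed point of $F$. Theorem 1 completes the proof. ∎

**Remark 1.** Reward Constrained Policy Optimization [16] trains a policy on a discounted penalized reward, while it may update the multipliers from undiscounted averages. Consider the idealization in which the policy is exactly $\lambda$-greedy and the update is $\lambda\leftarrow\max(0,\lambda-\eta C\mu)$ with $\eta>0$. Its rest points are the solutions of (3), so Theorems 2–4 apply to them as well.

### D. Comparison of Cases

We next examine the roles of Assumption 1 and of exactness.

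**Proposition 4.** *Without Assumption 1, deciding whether a self-consistent pair exists is NP-complete, already for $K=1$.*

*Proof.* Once the supports of $\mu$ and $\lambda$ are guessed, invariance, feasibility, and complementary slackness for (P) and (D) form a linear system in $(\mu,W,\lambda)$. Hence the problem is in NP.

For $K=1$, the CMDP of Proposition 3 has a self-consistent pair exactly when $h(\lambda)\ge0$ for some $\lambda\ge0$. Necessity follows from (3). For sufficiency, use $\lambda=0$ if $h(0)\ge0$, and a zero of $h$ otherwise.

Given a CNF formula in $N$ variables, put $z_1=\min(\lambda,1)$ and $z_{k+1}=1-|2z_k-1|$. Give variable $k$ the score $z_k-\frac12$, and give its negation the opposite score. Let $h$ be the minimum over clauses of the largest score in the clause, minus $2^{-N-1}$. If $h(\lambda)\ge0$, the signs of the scores satisfy the formula.

Conversely, given a satisfying assignment, start from $z_{N+1}=\frac12$ and set $z_k=\frac12\pm\frac12(1-z_{k+1})$ according to the value of variable $k$. Each score is a nonzero multiple of $2^{-N-1}$ with the required sign. Hence $h(z_1)\ge0$. ∎

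The reduction in Theorem 4 uses exponentially small differences in value. For fixed $K$, moderate accuracy can be obtained from the duality bound of [1].

**Proposition 5.** *Let $r\in[0,1]$ and $|c_i|\le1$. Suppose that for every $\beta$ some policy has $(1-\gamma)V_{c_i}^\pi(\beta)\ge\xi>0$ for all $i$. Then a pair with $T_\pi\beta=\beta$ and $(0,\epsilon)$-regret can be found by solving at most $2\big(1+\frac{K}{(1-\gamma)\xi\epsilon}\big)^K$ LPs.*

*Proof.* For each $\lambda'$ in a grid of mesh $(1-\gamma)\epsilon/K$ on $[0,1/\xi]^K$, compute $W_{\lambda'}$. Then minimize $\beta^\top W_{\lambda'}-r^\top\mu/(1-\gamma)$ over $\mu\in\mathcal I$ with $C\mu\ge0$, where $\beta$ is the marginal of $\mu$. By (2), this objective bounds the regret.

Let $(\mu,\lambda)$ satisfy (3), so that the objective at $(\mu,\lambda)$ is zero. Applying (1) to a policy with margin $\xi$ gives $\|\lambda\|_1\le1/\xi$. Some grid point therefore has $\|W_{\lambda'}-W_\lambda\|_\infty\le\|\lambda'-\lambda\|_1/(1-\gamma)\le\epsilon$, and its LP has value at most $\epsilon$. ∎

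Table I collects the exact results, including the one proved in the next section.

| Task | $K=1$ | $K\ge2$ |
|---|---|---|
| Find a self-consistent pair under Assumption 1 | Polynomial time | PPAD-complete |
| Decide existence without Assumption 1 | NP-complete | NP-complete |
| Decide whether re-solving stops | Undecidable | Undecidable |

*Table I: Complexity by number of constraints. Without constraints, one uniformly optimal policy never needs re-solving.*

## IV. Applications to Repeated Re-Solving

A planner may hope to reach a self-consistent pair by re-solving whenever the current policy is no longer good enough. Fix a tolerance $\epsilon\ge0$. Start with an optimal policy $\pi_0$ for $\beta_0$, and let $\beta_{t+1}=T_{\pi_t}\beta_t$. Keep $\pi_{t+1}=\pi_t$ if this policy has $(0,\epsilon)$-regret at $\beta_{t+1}$. Otherwise, let $\pi_{t+1}$ be optimal for $\beta_{t+1}$.

**Problem 2.** Given a rational $\beta_0$, decide whether the policy changes only finitely many times.

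We first show that re-solving realizes a large family of planar maps. The optimal policies are unique, so tie-breaking plays no role.

**Proposition 6.** *Fix a rational $\gamma\in(0,1)$. Let $f,g:[0,m]\to\mathbb R$ be the linear interpolations of rational values at $0,1,\dots,m$. There are a one-constraint CMDP with restarts and $m+3$ states satisfying Assumption 1, an injective affine family of distributions $\beta[x,y]$, policies $\sigma_x$, and $\omega>0$, such that for all $x,y,x'\in[0,m]$:*

1. *$\sigma_x$ is the unique optimal policy at $\beta[x,y]$;*
2. *at $\beta[x,y]$, the policy $\sigma_{x'}$ is infeasible if $x'>x$, and has regret at least $\omega(x-x')$ otherwise;*
3. *$T_{\sigma_{x'}}\beta[x,y]=\beta[f(x')+y,\ g(x')]$, with the family extended affinely to $\mathbb R^2$.*

*Proof.* The states are $d_1,\dots,d_m,s_1,s_2,z$. Under $\tilde{\mathcal P}$, we have $s_2\to s_1\to z\to z$. State $d_j$ has actions $a\in\{0,1\}$, with
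$$\begin{aligned}\tilde{\mathcal P}(s_1|d_j,a)&=\tfrac14+\theta\big(f(0)/m+a(f(j)-f(j-1))\big),\\ \tilde{\mathcal P}(s_2|d_j,a)&=\tfrac14+2\theta\big(g(0)/m+a(g(j)-g(j-1))\big).\end{aligned}$$
The remaining probability goes to $z$. Put $b=w(1+m/8)$. Let $\beta[x,y]$ give mass $w$ to each $d_j$, mass $\frac32b+\frac12w\theta x$ to $s_1$, mass $b+w\theta y$ to $s_2$, and the rest to $z$. Since $mw+\frac52b<(2m+6)w=1$, a small rational $\theta>0$ makes the transitions valid and all these masses positive for $x,y\in[0,m]$.

Let $\sigma_x$ choose action $1$ at $d_j$ with probability $\min(1,\max(0,x-j+1))$. Under $\sigma_{x'}$, the increments of $f$ and $g$ telescope. By (5), one step from $\beta[x,y]$ gives mass $w$ to each $d_j$, and masses
$$\begin{aligned}w+\tfrac12(b+w\theta y)+\tfrac w2\big(\tfrac m4+\theta f(x')\big)&=\tfrac32b+\tfrac12w\theta\,(f(x')+y),\\ w+\tfrac w2\big(\tfrac m4+2\theta g(x')\big)&=b+w\theta g(x')\end{aligned}$$
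to $s_1$ and $s_2$. This proves claim 3.

We make $x$ act as a budget by potential-based shaping [17]. Put $\omega=w/(1-\gamma)$ and
$$\phi(s)=\frac{2}{\theta(1-\gamma)}\Big(\mathbf 1[s=s_1]-\tfrac32b\Big),$$
so that $\beta[x,y]^\top\phi=\omega x$. Give every pair the utility $\phi(s)-\gamma\mathcal P\phi(s,a)$. Its expected discounted sum is $\omega x$ under every policy. Subtract $1$ from the utility of each pair $(d_j,1)$ and give that pair reward $m+1-j$. All other rewards are zero. Finally, add a purchase option at price $m+1$, which the policies $\sigma_x$ never use.

For an arbitrary policy, let $u_j$ be the probability of action $1$ at $d_j$, and let $\omega p$ be the expected discounted utility purchased. Each $d_j$ has mass $w$ at all times, so
$$V_c^\pi=\omega\Big(x+p-\sum_ju_j\Big),\qquad V_r^\pi=\omega\Big(\sum_j(m+1-j)u_j-(m+1)p\Big).\tag{8}$$
If a feasible policy has $p>0$, cancel its purchases and lower $\sum_ju_j$ by at most $p$ to restore feasibility. This gains at least $\omega p$. Since all states have positive mass, an optimal policy never purchases.

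What remains is a fractional knapsack problem with capacity $x$, unit weights, and distinct values $m,\dots,1$. Its unique solution is $\sigma_x$, proving claim 1. Claim 2 follows from (8), because every item has value at least $1$. ∎

Thus, exact re-solving follows the map
$$(x,y)\mapsto(f(x)+y,\ g(x))\tag{9}$$
as long as the orbit stays in $[0,m]^2$. In the spirit of [12], we use this map to simulate a machine.

**Theorem 5.** *For every rational $\gamma\in(0,1)$ and every $\epsilon\ge0$, there is a fixed one-constraint CMDP with restarts, satisfying Assumption 1, for which Problem 2 is undecidable. For the same CMDP, it is undecidable whether $\beta_t$ converges.*

*Proof.* There is a two-counter machine for which halting from given counter values is undecidable [18]. Number its instructions $1,\dots,L$, and let $0$ denote halting. By inserting idle instructions, we may assume that consecutive instructions act on different counters. Instruction $\ell$ adds $\Delta_+\in\{-1,0,1\}$ to its counter and jumps to $\ell_+$ if that counter is positive. Otherwise, it adds $\Delta_0\in\{0,1\}$ and jumps to $\ell_0$.

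Encode a counter value $k$ by $\langle k\rangle=2^{1-k}$. This equals $2$ for $k=0$ and lies in $(0,1]$ otherwise. Encode instruction $\ell$, with value $k$ in its own counter and $k'$ in the other, by
$$(x,y)=(3\ell+\langle k\rangle,\ \langle k'\rangle).$$
Take $m=3L+2$ and set $f=g=0$ on $[0,2]$. For $\ell\ge1$, set

| $x$ | $3\ell$ | $3\ell+1$ | $3\ell+2$ |
|---|---|---|---|
| $f(x)$ | $3\ell_+$ | $3\ell_+$ | $3\ell_0$ |
| $g(x)$ | $0$ | $2^{-\Delta_+}$ | $\langle\Delta_0\rangle$ |

For $k\ge1$, the map (9) sends the encoding to $(3\ell_++\langle k'\rangle,\langle k+\Delta_+\rangle)$. For $k=0$, it sends it to $(3\ell_0+\langle k'\rangle,\langle\Delta_0\rangle)$. In both cases this encodes the next configuration, since the counters alternate.

Apply Proposition 6 and scale the rewards so that the constant in claim 2 is at least $\epsilon$. Let $\beta_0$ encode the initial configuration. Each machine step changes the instruction, so $|x_{t+1}-x_t|>1$. By claim 2, each such step triggers a re-solve, and the process follows (9). If the machine never halts, the policy changes at every step and $\beta_t$ does not converge.

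If the machine halts at time $t$, then $x_t,y_t\in(0,2]$ and $\pi_t=\sigma_{x_t}$. Every $\sigma_{x'}$ with $x'\le2$ sends $\beta[x,y]$ to $\beta[y,0]$. Hence $\beta_{t+2}=\beta[0,0]$, whether or not there is a re-solve at time $t+1$. By claims 1 and 2, the policy then becomes $\sigma_0$. The pair $(\beta[0,0],\sigma_0)$ is self-consistent, so nothing changes afterwards. ∎

In Theorem 5, the CMDP is chosen after the discount factor. In the opposite order, a nondegeneracy condition gives convergence. Put (4) in standard form by adding slack variables and deleting one redundant balance equation. Call an optimal basis *nondegenerate* if its basic variables are positive and the other variables have nonzero reduced costs.

**Proposition 7.** *Fix $(\mathcal P,r,c)$ with all transition probabilities at least $p_0>0$, and suppose that (4) has a nondegenerate optimal basis. For $\epsilon=0$ and all $\gamma$ sufficiently close to $1$, re-solving converges geometrically from every $\beta_0$ to the solution of (4).*

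*Proof.* Write (P) in terms of $\bar\rho=(1-\gamma)\rho$. Summing its equality constraints gives $\mathbf 1^\top\bar\rho=1$, so we may replace one of them by this equation. The resulting LP depends continuously on $\gamma$ and $(1-\gamma)\beta$, and it equals (4) at $\gamma=1$. For $\gamma$ near $1$, the same basis therefore gives the unique solution for every $\beta$.

This solution is $O(1-\gamma)$-Lipschitz in $\beta$, and its state marginals are at least $\gamma p_0$. Hence the optimal policy $\pi(\beta)$ is also $O(1-\gamma)$-Lipschitz, and
$$\|T_{\pi(\beta)}\beta-T_{\pi(\beta')}\beta'\|_1\le\big(1-np_0+O(1-\gamma)\big)\|\beta-\beta'\|_1.$$
For $\gamma$ near $1$, this is a contraction. At its fixed point, $\bar\rho$ lies in $\mathcal I$ and uses only the variables of the optimal basis. It is therefore the solution of (4). ∎

## V. A Five-State Example

In this section, we illustrate the difference between computing a self-consistent pair and searching for one by re-solving.

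Apply Proposition 6 with $m=2$, $\theta=1/8$, $g=0$, and $(f(0),f(1),f(2))=(1,2,0)$. Under $\tilde{\mathcal P}$, action $0$ leads to $s_1$ with probability $5/16$. Action $1$ does so with probability $7/16$ from $d_1$ and $1/16$ from $d_2$. On the states $(d_1,d_2,s_1,s_2,z)$, we have
$$\beta[x,0]=\tfrac1{160}(16,\ 16,\ 30+x,\ 20,\ 78-x).$$
For $x\in[0,2]$, exact re-solving iterates $f(x)=\min(1+x,\ 4-2x)$.

This CMDP has exactly one self-consistent pair. Indeed, every invariant distribution is $\beta[x,0]$ with $x=1+u_1-2u_2\le2$. If $x<0$, Equation (8) shows that an optimal policy has $u_1=u_2=0$, which gives the contradiction $x=1$. Hence $x\in[0,2]$ and $x=f(x)$, so $x=4/3$. The algorithm of Theorem 3 returns this pair, whose policy has $u_1=1$ and $u_2=1/3$.

Re-solving almost never finds it on this segment. The slope at $4/3$ is $-2$, so a convergent orbit must hit $4/3$ exactly, and only countably many starting points do. Moreover, $0\mapsto1\mapsto2\mapsto0$ is a cycle of period three. A continuous interval map with such a cycle has orbits of every period and is chaotic in the sense of Li and Yorke [19]. Waiting longer between solves does not help, because each $\sigma_x$ reaches its stationary distribution from this segment in one step.

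## VI. Conclusion

In this work, we studied changes of the initial distribution that a CMDP policy causes by being executed. Under feasibility from every state, some policy is optimal for its own stationary distribution. It can be computed in polynomial time with one constraint, while two constraints make the problem PPAD-complete. Repeated re-solving converges for nondegenerate CMDPs with positive transitions when the discount factor is close to one. In general, it can be chaotic, and whether it stops is undecidable even with one constraint.

Two questions remain open. We do not know whether convergence from *all* initial distributions is decidable for one constraint. Our hardness reduction also relies on stochastic transitions, and the complexity of Problem 1 for deterministic CMDPs with two constraints is unknown.
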